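# Kullback–Leibler Control with Unknown Passive Dynamics: Minimax Regret and the Exponential Price of Fast Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Kullback–Leibler (KL) control, also known as the linearly solvable Markov decision process, when the passive dynamics are unknown. The agent reweights the transition probabilities and observes only the states it visits. Let $S$ be the number of states, $H$ the horizon, $K$ the number of episodes and $\beta\ge1$ the inverse temperature, with total reward in $[0,1]$. We give two algorithms, Floored Value Iteration (FVI) and Greedy Value Iteration (GVI). Up to an additive term polynomial in $S,H,\beta$ and $\log K$, FVI has regret $O(\sqrt{SHK\min\{1,H/\beta\}})$. Up to an additive term independent of $K$, GVI has regret $O(SHe^{\beta}\beta^{-1}\log K)$. Neither bound involves a mixing time or a minimum transition probability. We also prove a lower bound that matches the full leading term of FVI up to a universal constant. The minimax regret changes from square-root to logarithmic growth at $K\approx SHe^{2\beta}$. Hence $\sqrt K$ regret is available at polynomial cost, whereas logarithmic regret must cost a factor exponential in $\beta$. We know of no earlier regret bound for this problem.

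## 1 Introduction

In KL control, an agent modifies the transitions of a Markov chain, called the passive dynamics, and pays for the modification in relative entropy [8, 11, 12]. Informally, it maximizes

$$\mathbb E_{q}[R]-\tfrac1\beta\,\mathrm{KL}(q\,\|\,q^0),\tag{1}$$

where $R$ is the total reward and $q,q^0$ are the controlled and passive laws of the trajectory. The optimal value is $\frac1\beta\log\mathbb E_{q^0}e^{\beta R}$, and exponentiation makes the Bellman equation linear.

Existing regret bounds for this model assume that the passive dynamics are known [6, 9]. We remove that assumption. The agent supplies positive weights on next states, and the environment multiplies its own transition probabilities by these weights, normalizes, and samples. One example is steering a generative model that accepts biases on its logits and returns only samples.

The difficulty is that good control hides the information needed to compute it. The value of a state depends on the passive probability of bad successors. The optimal control suppresses those successors by a factor of up to $e^{\beta}$, so its own trajectories say little about that probability. Passive trajectories have the opposite defect, since they can miss a good successor of probability $e^{-\beta}$ that dominates the value.

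FVI resolves this by placing a floor under the estimated optimal weights, so that both kinds of successor are sampled. The floor is lowered over time and disappears after about $SHe^{2\beta}$ episodes. GVI uses no floor. Together with our lower bound, they give the following minimax rates, up to the additive terms stated in Section 4.

| Number of episodes | Minimax regret |
|---|---|
| $\beta SH\le K\le SHe^{\beta}$ | $\sqrt{SHK\min\{1,H/\beta\}}$ |
| $K\asymp SHe^{2\beta}$ | $SHe^\beta/\beta$ |
| $K\ge 2SHe^{2\beta}$ | $(SHe^\beta/\beta)\log\big(K/(SHe^{2\beta})\big)$ |

A single formula covers these ranges and the transition between them.

**Our contributions.**

- We give a polynomial-time algorithm with $\sqrt K$ regret and no exponential factor, for arbitrary unknown passive dynamics.
- We prove logarithmic regret for the greedy algorithm, with a coefficient governed by the $\chi^2$-divergences between the passive and optimal transitions.
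- We prove a lower bound matching the leading terms in $S$, $H$, $\beta$ and $K$ simultaneously, with no logarithmic gap.

**Related work.** Todorov [11, 12] introduced linearly solvable MDPs and Z-learning, which estimates values from passive transitions. Its importance-weighted version for controlled trajectories needs the passive dynamics. Bierkens and Kappen [1] study a related stochastic approximation. These works give no regret bounds. Guan, Raginsky and Willett [6] obtain $O(T^{3/4+\epsilon})$ regret over $T$ steps, and Neu and Gómez [9] obtain $O(\log^2T)$. Both treat adversarial state costs with known passive dynamics, whereas we treat fixed rewards with unknown dynamics. Logarithmic regret in KL-regularized reinforcement learning [14] likewise uses a known reference policy.

Fei et al. [4] show that $\sqrt K$ regret under the exponential utility requires an exponential factor. Our lower bound uses their device of a good and a bad outcome, one of which has exponentially small probability. In their problem the environment makes the outcome rare. In ours the optimal control does, and the agent can pay to see it more often.

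A conflict between optimal and informative actions also occurs in dynamic pricing [2] and linear-quadratic control [3, 10]. From that literature we take certainty equivalence over doubling epochs, and the use of the van Trees inequality [5] for regret lower bounds. Our floor is a form of defensive importance sampling [7], and our initialization is a flat-histogram method in the spirit of [13].

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. For a kernel $P_h$, put $P_hf(s)=\sum_{s'}P_h(s'|s)f(s')$. A *row* is a pair $(h,s)$, and we drop these indices when the row is fixed. Finally, $\chi^2(u\|v)=\sum_i(u_i-v_i)^2/v_i$.

## 2 Problem setup

### 2.1 Episodic KL control and its objective

There are $S$ states, a fixed initial state $s_1$, and unknown passive kernels $P_1,\dots,P_H$. The state rewards $r_1,\dots,r_{H+1}$ are known and nonnegative, with $\sum_h\max_sr_h(s)\le1$. The parameter $\beta\ge1$ is known.

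A *control* $w$ is a collection of positive weights $w_h(s,s')$. It induces the kernels

$$P^w_h(s'|s)=\frac{P_h(s'|s)\,w_h(s,s')}{\sum_{y}P_h(y|s)\,w_h(s,y)}.$$

Let $q^w$ be the resulting law of $(s_1,\dots,s_{H+1})$, with marginals $q^w_h$, and let $q^0$ be the passive law. The value of $w$ is

$$V^w=\mathbb E_{q^w}\Big[\sum_{h=1}^{H+1}r_h(s_h)-\frac1\beta\sum_{h=1}^H\mathrm{KL}\big(P_h^w(\cdot|s_h)\,\|\,P_h(\cdot|s_h)\big)\Big].$$

In episode $k$ the agent chooses a control $w^k$, possibly at random, and observes one trajectory from $q^{w^k}$. It does not observe the normalizers or the KL cost, both of which are functions of the unknown kernels.

### 2.2 Bellman equations and regret

The exponentiated Bellman equation is

$$z_{H+1}=e^{\beta r_{H+1}},\qquad z_h=e^{\beta r_h}\,P_hz_{h+1}.\tag{2}$$

Its solution satisfies $1\le z_h\le e^\beta$. Let $P^*_h$, $q^*$ and $V^*$ be the kernels, trajectory law and value of the control $w_h(s,s')=z_{h+1}(s')$. Define

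$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-V^{w^k}\big).$$

The following standard identity shows that this control is optimal.

**Lemma 1.** *For every control $w$,*

$$\beta(V^*-V^w)=\mathrm{KL}(q^w\|q^*)=\sum_{h=1}^H\mathbb E_{q^w}\,\mathrm{KL}\big(P^w_h(\cdot|s_h)\|P^*_h(\cdot|s_h)\big).$$

*If the weights within each row differ by a factor of at most $e^b$, this quantity is at most $\beta+Hb$.*

*Proof.* Let $R=\sum_hr_h(s_h)$. Telescoping (2) gives $q^*=q^0e^{\beta R}/z_1(s_1)$. By the chain rule,

$$\beta V^w=\beta\,\mathbb E_{q^w}R-\mathrm{KL}(q^w\|q^0)=\log z_1(s_1)-\mathrm{KL}(q^w\|q^*).$$

This gives the first equality, and the chain rule gives the second. For the last claim, use $\beta V^*\le\beta$ and $\beta V^w\ge-Hb$. ∎

## 3 Algorithms

Both algorithms estimate rows by self-normalized importance sampling. Given successors $y_1,\dots,y_N$ drawn from a row with a fixed weight vector $w$, set

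$$\hat Pf=\frac{\sum_{t=1}^Nf(y_t)/w(y_t)}{\sum_{t=1}^N1/w(y_t)}.\tag{3}$$

This defines a probability distribution and needs no knowledge of $P$.

### 3.1 Floored Value Iteration

The floor schedule and the regret are described by the following functions of $x>0$:

$$\ell(x)=1+\big(\beta-\tfrac12\log x\big)_+,\qquad g(x)=\begin{cases}\sqrt{x\,\ell(x)\min\{\ell(x),H\}},&x\le e^{2\beta},\\ e^\beta,&x>e^{2\beta},\end{cases}$$

$$\Phi(x)=g(x)\big(1+(\log x-2\beta)_+\big).$$

For a sufficiently large universal constant $C_1$, let

$$L=\lceil10(\beta+\log(SHK))\rceil,\qquad\theta=(5/8)^L,\qquad m=\lceil C_1SH^4L\rceil.$$

**Calibration.** FVI first builds a coarse model $\bar P$. Mark the row $(1,s_1)$. For $h=1,\dots,H$ and each marked row $(h,s)$, do the following.

1. Set $v\equiv1$. Repeat $L$ times: draw a batch from the row with weights $v$, and double $v(s')$ for every $s'$ whose frequency in the batch is below $1/(8S)$.
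2. Draw one more batch, and define $\bar P_h(\cdot|s)$ from it by (3).
3. Mark every transition with $\bar P_h(s'|s)\ge4\theta$. If $h<H$, also mark the row $(h+1,s')$ to which it leads.

To draw a batch, fix a path of marked transitions from $s_1$ to the row and play $4m$ episodes. Before step $h$, give weight $2H/\theta$ to the next state of the path. At the row itself use $v$. All other weights equal one. The batch consists of the first $m$ successors observed at the row, padded arbitrarily if there are fewer. Rows that are never marked receive the uniform distribution as $\bar P$.

**Algorithm 1 (FVI).** Run the calibration. Then perform the following steps for epochs $j=0,1,\dots$, stopping once $K$ episodes have been played in total.

1. Set $x_j=2^j\lceil22(H+\beta)\rceil^2$, $n_j=SHx_j$ and $\gamma_j=1/g(x_j)$.
2. Set $\hat z_{H+1}=e^{\beta r_{H+1}}$. For $h=H,\dots,1$ and each state $s$:
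   - Set $\hat Z_h(s)=\bar P_h\hat z_{h+1}(s)$.
   - If $j\ge1$ and the row was visited at least $H^3/\gamma_{j-1}$ times in epoch $j-1$, compute $\hat P_h\hat z_{h+1}(s)$ from those visits by (3). Replace $\hat Z_h(s)$ with this number if the two are within a factor $e^{1/(2H)}$.
   - Set $\hat z_h(s)=e^{\beta r_h(s)}\hat Z_h(s)$.
3. Play $n_j$ episodes with the control

$$w_h(s,s')=\max\{\hat z_{h+1}(s'),\ \gamma_j\hat Z_h(s)\}.\tag{4}$$

**Mechanism of Algorithm 1.** The first argument of the maximum in (4) keeps the numerator of (3) stable when $f\approx z_{h+1}$. The second keeps the denominator stable, with relative variance $O(1/(\gamma_jN))$. The floor must be proportional to the unknown normalizer $P_h\hat z_{h+1}(s)$, which can lie anywhere in $[1,e^\beta]$. Calibration determines this scale. The schedule $\gamma_j$ then balances the cost of the floor against the error of the denominator.

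### 3.2 Greedy Value Iteration

**Algorithm 2 (GVI).** For epochs $j=0,1,\dots$:

1. Estimate each row by (3) from its visits in epoch $j-1$. Use the uniform distribution if there were none or if $j=0$.
2. Solve (2) with the estimated kernels to obtain $\hat z$.
3. Play $2^j$ episodes with $w_h(s,s')=\hat z_{h+1}(s')$.

**Comparison of Algorithms 1 and 2.** Each needs $O(S^2H)$ arithmetic operations per epoch for planning. GVI does not need to know $K$ and never explores deliberately. Its bound has a much larger additive term, but that term does not grow with $K$.

## 4 Main results

### 4.1 Regret upper bounds

**Theorem 1.** *For all passive dynamics and all $K\ge1$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\lesssim\frac{SH}{\beta}\,\Phi\Big(\frac K{SH}\Big)+\frac{S^2H^6L^3}{\beta}.$$

We prove this in Appendix C. It implies a bound with no exponential factor.

**Corollary 1.** *For $K\ge SH$, Algorithm 1 satisfies*

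$$\mathbb E[\mathrm{Regret}(K)]\lesssim\sqrt{SHK\min\{1,H/\beta\}}+S^2H^6L^3/\beta.$$

*Proof.* For $1\le x\le e^{2\beta}$ we have $\ell(x)\le2\beta$. For $x>e^{2\beta}$ we have $\Phi(x)\le2\sqrt x$. ∎

Two observations give the sharp dependence on $H$. First, the leading estimation errors form a martingale across the steps of an episode, so their variances add. Second, the floor acts only at states whose value is close to the maximum. Each use of the floor produces an upward drift in the value, which limits how often it can act.

For the greedy algorithm, define

$$\Gamma=\sum_{h\in[H],\,s}\chi^2\big(P_h(\cdot|s)\,\|\,P_h^*(\cdot|s)\big).$$

Each summand equals $(Pz)\,P(1/z)-1$ with $z=z_{h+1}$, so $\Gamma\le SHe^\beta$.

**Theorem 2.** *There is a constant $C_0$ depending only on $S,H,\beta$ such that, for all passive dynamics and all $K\ge1$, Algorithm 2 satisfies*

$$\mathbb E[\mathrm{Regret}(K)]\le\frac{8\Gamma}{\beta}\log_2K+C_0.$$

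We prove this in Appendix D.

### 4.2 Regret lower bound

**Theorem 3.** *Let $S\ge3$, $H\ge2$ and $K\ge\beta SH$. For every algorithm there is an instance on which*

$$\mathbb E[\mathrm{Regret}(K)]\gtrsim\frac{SH}{\beta}\,\Phi\Big(\frac K{SH}\Big).$$

We prove this in Appendix E. In the hard instances, the Fisher information about the unknown parameters is bounded by a multiple of the expected number of episodes that end with zero reward. Such episodes are exponentially rare under optimal control, and producing more of them incurs regret.

**Corollary 2.** *Let $S\ge3$ and $H\ge2$. The minimax expected regret is $\asymp\frac{SH}\beta\Phi(\frac K{SH})$ under either of the following conditions:*

*(a) $\min\{\sqrt{K/(SH)},\,e^\beta\}\ge SH^5L^3$;*

*(b) $K$ exceeds a threshold depending only on $S,H,\beta$.*

*Proof.* The lower bound is Theorem 3. For (a), use Theorem 1 and $\Phi(x)\ge\min\{\sqrt x,e^\beta\}$. For (b), use Theorem 2. ∎

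Once $\beta$ exceeds a constant multiple of $\log(SH)$, condition (a) holds from polynomial $K$ up to $K=\exp(e^{\beta/4})$. This range contains the whole transition. We do not claim that the additive terms are optimal outside (a) and (b).

Theorem 3 also shows what a fast rate must cost. Suppose an algorithm guarantees regret at most $C(S,H,\beta)\log^cK$ for all $K\ge2$, with $c$ fixed. Taking $K=\lceil SHe^{2\beta}\rceil$ forces $C(S,H,\beta)\ge SHe^\beta/\mathrm{poly}(\beta,\log(SH))$.

## References

[1] J. Bierkens and B. Kappen. KL-learning: Online solution of Kullback–Leibler control problems. arXiv:1112.1996, 2011.

[2] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[3] A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

[4] Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie. Risk-sensitive reinforcement learning: Near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020.

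[5] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[6] P. Guan, M. Raginsky and R. Willett. Online Markov decision processes with Kullback–Leibler control cost. *IEEE Transactions on Automatic Control*, 2014.

[7] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[8] H. Kappen, V. Gómez and M. Opper. Optimal control as a graphical model inference problem. *Machine Learning*, 2012.

[9] G. Neu and V. Gómez. Fast rates for online learning in linearly solvable Markov decision processes. *COLT*, 2017.

[10] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.

[11] E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

[12] E. Todorov. Efficient computation of optimal actions. *PNAS*, 2009.

[13] F. Wang and D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, 2001.

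[14] H. Zhao, C. Ye, W. Xiong, Q. Gu and T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.

# Appendices

## A Preliminaries

The first two facts are standard.

**Fact 1.** For distributions $u,v$, an event $F$ and a function $f$:

(a) $\chi^2(u\|v)\ge\mathrm{KL}(u\|v)\ge\sum_i(\sqrt{u_i}-\sqrt{v_i})^2\ge\big(\sqrt{u(F)}-\sqrt{v(F)}\big)^2$;

(b) $\mathbb E_uf\le\mathrm{KL}(u\|v)+\log\mathbb E_ve^f$.

**Fact 2.** If $N\sim\mathrm{Bin}(n,p)$, then $\mathbb E(N+1)^{-1}\le1/(np)$ and $\mathbb E(N+1)^{-2}\le2/(np)^2$.

**Fact 3.** The function $g$ is nondecreasing, $\min\{\sqrt x,e^\beta\}\le g(x)\le e^\beta$, and $g(2x)\le\sqrt2g(x)$. Moreover, $\sum_{i\ge0}g(2^{-i}x)\lesssim\Phi(x)$.

*Proof.* For $x\le e^{2\beta}$ and $t\in(0,1]$ we have $\ell(t^2x)\le\ell(x)(1+\log\frac1t)$. Hence

$$g(t^2x)\le t\big(1+\log\tfrac1t\big)g(x)\le g(x).$$

Also $g(e^{2\beta})=e^\beta$, and $g(x)/\sqrt x$ is nonincreasing. These give the first claims. In the sum, the terms with argument at most $e^{2\beta}$ total $O(g(x))$ by the display. There are $O(1+(\log x-2\beta)_+)$ other terms, each equal to $g(x)$. ∎

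The next lemma describes the effect of Bellman errors. Given positive functions $\hat Z_h$, put $\hat z_{H+1}=z_{H+1}$ and $\hat z_h=e^{\beta r_h}\hat Z_h$. Let $\hat q$ be the trajectory law under the weights $\hat z_{h+1}$, and define

$$\varepsilon_h=\log\frac{\hat Z_h}{P_h\hat z_{h+1}},\qquad U=\sum_{h=1}^H\varepsilon_h(s_h).$$

**Lemma 2.** *We have $\hat q/q^*=e^U/\mathbb E_{q^*}e^U$. If $|\varepsilon_h|\le1/H$ everywhere, then $\hat z_h/z_h\in[e^{-1},e]$, $\hat q\ge e^{-2}q^*$, and $\chi^2(\hat q\|q^*)\le e^4\,\mathbb E_{q^*}U^2$.*

*Proof.* Since $P_h\hat z_{h+1}=\hat z_he^{-\beta r_h-\varepsilon_h}$, telescoping gives $\hat q=q^0e^{\beta R+U}/\hat z_1(s_1)$. This proves the identity. The bound on $\hat z_h/z_h$ follows by backward induction. If $|U|\le1$, the identity gives $\hat q\ge e^{-2}q^*$ and

$$\chi^2(\hat q\|q^*)=\frac{\mathrm{Var}_{q^*}(e^U)}{(\mathbb E_{q^*}e^U)^2}\le e^2\,\mathbb E_{q^*}(e^U-1)^2\le e^4\,\mathbb E_{q^*}U^2.\qquad∎$$

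We also need notation for the estimator (3). For a row sampled $N\ge1$ times with weights $w$, let $W=w/(Pw)$. The sampling law is $u(s')=P(s')W(s')$, and $\hat u$ denotes its empirical version. Then

$$\frac{\hat Pf}{Pf}=\frac{1+A(f)}{1+A(1)},\qquad A(f):=\sum_{s'}(\hat u-u)(s')\,\frac{f(s')}{W(s')\,Pf}.\tag{5}$$

Within an epoch the control is fixed. Let $\mathcal F_h$ be generated by the history before the epoch and the first $h$ states of all its trajectories. Given $\mathcal F_h$, the count $N$ of a row at step $h$ is fixed, and its successors are i.i.d. from $u$. Thus, for nonrandom $f$, the variable $A(f)$ is $\mathcal F_{h+1}$-measurable and has mean zero given $\mathcal F_h$.

## B Proof warmup for Theorem 1

Set $\eta=1/(4H^2)$. The choice of $L$ gives $\theta\le e^{-4.7\beta}(SHK)^{-4.7}$, and therefore

$$Se^\beta\theta\le\eta/8,\qquad\nu:=6SHe^\beta\theta\le(SHK)^{-3}.\tag{6}$$

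### B.1 Calibration

**Lemma 3.** *The calibration incurs regret $O(S^2H^6L^3/\beta)$. With probability at least $1-e^{-L}$, every marked row satisfies*

$$|\log(\bar Pf/Pf)|\le\eta\quad\text{for all }f\in[1,e^\beta]^S,\tag{7}$$

*and every unmarked transition out of a marked row has passive probability at most $6\theta$.*

*Proof.* There are at most $SH(L+1)$ batches, each using $4m$ episodes. All weight ratios are at most $e^L$, so by Lemma 1 each episode has regret at most $2HL/\beta$. This proves the first claim.

Call a batch *good* if it needs no padding and

$$|\hat u(s')-u(s')|\le\tfrac\eta8\max\{u(s'),\tfrac1{20S}\}\quad\text{for all }s'.$$

Suppose all batches of a row are good. In each round, every doubled coordinate has $u(s')<1/(4S)$, so $Pv$ grows by a factor of at most $5/4$. Every coordinate with $u(s')<1/(16S)$ is doubled.

After $i$ rounds, each $s'$ therefore satisfies

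$$u(s')\ge\tfrac1{20S}\quad\text{or}\quad W(s')\ge(8/5)^i.$$

This holds at $i=0$. In the next round, a coordinate with $u(s')\ge1/(16S)$ keeps probability at least $1/(20S)$. Every other coordinate has $W(s')$ multiplied by at least $8/5$, which preserves either alternative.

For the last batch, let $\mu(s')=\hat u(s')/W(s')$, so that $\bar Pf=\mu f/\mu1$. Under the second alternative, both $\mu(s')$ and $P(s')$ are at most $\theta$. Under either alternative, then,

$$|\mu(s')-P(s')|\le\tfrac\eta8P(s')+\theta.$$

By (6), $|\mu f/Pf-1|\le\eta/4$ for $f\in[1,e^\beta]^S$, which gives (7). Since $\mu1\in[\frac{15}{16},\frac{17}{16}]$, the same display shows that marked transitions have $P(s')\ge\theta$ and unmarked ones have $P(s')\le6\theta$.

It remains to bound the probability of a first bad batch. If all earlier batches are good, each step of the chosen path fails with probability at most $1/(2H)$. Each episode thus reaches the row with probability at least $1/2$, and Hoeffding's inequality bounds the probability of padding by $e^{-m/2}$. Bernstein's inequality bounds the probability of an inaccurate frequency by $2S\exp(-cm\eta^2/S)$ for a universal $c>0$. For large $C_1$, a union bound over batches gives failure probability at most $SH(L+1)(2S+1)e^{-3L}\le e^{-L}$. ∎

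### B.2 Analysis of one epoch

In this subsection we assume that (7) holds for **every** row. Appendix C reduces the general case to this one.

Step 2 of Algorithm 1 ensures $|\varepsilon_h|\le\eta+1/(2H)\le1/H$, so Lemma 2 applies in every epoch. Each $\hat Z_h(s)$ is an average of values of $\hat z_{h+1}$. Hence $\hat Z$, $\hat z$ and $w$ take values in $[1,e^\beta]$.

Fix an epoch and drop its index. If $x\ge e^{2\beta}$, then $\gamma=e^{-\beta}$ and the floor has no effect, so $q^w=\hat q$. Otherwise,

$$\gamma\le x^{-1/2}\le\frac1{22(H+\beta)}.\tag{8}$$

In both cases $P\hat z\le Pw\le(1+e\gamma)P\hat z\le2P\hat z$. Under (8) this also gives $q^w\ge(1+e\gamma)^{-H}\hat q\ge\hat q/e$. Using Lemma 2, we obtain

$$W\ge\frac\gamma{2e},\qquad W\ge\frac{z_{h+1}}{2e^2\,Pz_{h+1}},\qquad q^w\ge e^{-3}q^*.\tag{9}$$

**Lemma 4 (cost of the floor).** *In every epoch $j$, $\;n_j\,\mathrm{KL}(q^w\|\hat q)\lesssim SH\,g(x_j)$.*

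*Proof.* We may assume $x<e^{2\beta}$. Put $\lambda=\log(\gamma e^\beta)$. Then $0\le\lambda\le\beta$, and $\lambda+1\le\ell(x)$ by (8).

For a row, let $F=\{s':\hat z_{h+1}(s')<\gamma\hat Z_h(s)\}$ and $t=P(F)$. We have $P^w(F)\le e\gamma t\le t/4$. The ratio $w/\hat z$ equals one off $F$ and is at most $e^\lambda$ on $F$. Therefore

$$\mathrm{KL}(P^w\|P^{\hat z})\le\mathbb E_{P^w}\log(w/\hat z)\le e\gamma\lambda t\le t/8.\tag{10}$$

Let $t_h$ be the value of $t$ at the row visited at step $h$. To bound $\mathbb E_{q^w}\sum_ht_h$, set $\hat Z_{H+1}=1$ and

$$Y_h=\beta\sum_{i\le h}r_i(s_i)+\log\hat Z_h(s_h).$$

The increment $Y_{h+1}-Y_h$ equals $\log(\hat z_{h+1}(s_{h+1})/\hat Z_h(s_h))$. Its conditional mean under $q^w$ is

$$\mathrm{KL}(P^w\|P)+\log\frac{Pw}{\hat Z}-\mathbb E_{P^w}\log\frac w{\hat z}\ \ge\ \frac{t_h}4-\frac1H-\frac{t_h}8,$$

where we used Fact 1(a), $Pw\ge P\hat z$ and (10).

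Let $\sigma$ be the first step with $t_\sigma>0$, if there is one. At that step $\gamma\hat Z_\sigma(s_\sigma)>1$, so $Y_\sigma\ge\beta-\lambda$. On the other hand, $Y_{H+1}\le\beta$. Summing the expected increments from $\sigma$ onward gives

$$\mathbb E_{q^w}\sum_ht_h\le8(\lambda+1)\le8\ell(x).$$

This sum is also at most $H$. By (10) and the chain rule,

$$\mathrm{KL}(q^w\|\hat q)\lesssim\gamma\,\ell(x)\min\{\ell(x),H\}=g(x)/x.\qquad∎$$

**Lemma 5 (cost of estimation).** *In every epoch $j\ge1$, $\;n_j\,\mathbb E\chi^2(\hat q\|q^*)\lesssim SH\,g(x_{j-1})+S^2H^2$.*

*Proof.* Condition on the history before epoch $j-1$. The symbols $n,\gamma,W,N,\mathcal F_h$ refer to that epoch, and $\hat z,\varepsilon$ to the estimates computed from it.

For a row with $\gamma N\ge H^3$, put $a=A(1)$, $b=A(\hat z_{h+1})$ and $\xi=-a$. For other rows put $\xi=0$. In both cases let $\rho=\varepsilon-\xi$. We claim that

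$$\mathbb E[\xi^2+H\rho^2\mid\mathcal F_h]\lesssim\frac{\gamma^{-1}+SH}{N+1}.\tag{11}$$

If $\gamma N<H^3$, then $|\rho|\le\eta$ and $\gamma(N+1)\le2H^3$, so (11) holds.

Now let $\gamma N\ge H^3$. By (9), $1+a$ is an average of $N$ i.i.d. variables with mean one and values in $[0,2e/\gamma]$. Hence

$$\mathbb E[a^2\mid\mathcal F_h]\lesssim(\gamma N)^{-1},\qquad\mathbb E[a^4\mid\mathcal F_h]\lesssim(\gamma N)^{-2}.$$

Lemma 2 and (9) give $\hat z/(W\,P\hat z)\le2e^4$ for every realization of $\hat z$. Thus $|b|\le2e^4\|\hat u-u\|_1$ and $\mathbb E[b^2\mid\mathcal F_h]\lesssim S/N$.

Suppose $|a|,|b|\le1/(16H)$. Then (5) and (7) show that the algorithm accepts the new estimate. So $\varepsilon=\log(1+b)-\log(1+a)$, and $|\rho|\le2|b|+a^2$. In the remaining case,

$$|\rho|\le1/H+|a|\le17|b|+272Ha^2.$$

The left side of (11) is therefore at most a constant times

$$\frac1{\gamma N}+\frac{SH}N+\frac{H^3}{(\gamma N)^2}.$$

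Since $\gamma N\ge H^3$, this proves (11).

For any fixed sequence of states, the variables $\xi_h(s_h)$ are martingale differences. Consequently,

$$\mathbb E\Big(\sum_h\varepsilon_h(s_h)\Big)^2\le2\sum_h\mathbb E\big[\xi_h(s_h)^2+H\rho_h(s_h)^2\big].$$

Average this inequality over the sequence with respect to $q^*$. Fact 2 and (9) give $q^*_h(s)\,\mathbb E(N+1)^{-1}\le e^3/n$ for every row, so

$$\mathbb E\,\mathbb E_{q^*}U^2\lesssim SH(\gamma^{-1}+SH)/n.$$

Apply Lemma 2 and $n_j=2n$. ∎

## C Proof of Theorem 1

The calibration contributes $O(S^2H^6L^3/\beta)$ by Lemma 3. Afterwards all weights lie in $[1,e^\beta]$, so each episode has regret at most $2H$. The failure event of Lemma 3 thus contributes at most $2HKe^{-L}\lesssim1$. Condition on a calibration outcome outside that event.

**Removing unmarked rows.** Let $P^\circ$ agree with $P$ on marked rows and with $\bar P$ elsewhere. Under $P^\circ$, condition (7) holds for every row.

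With weights in $[1,e^\beta]$, an episode takes an unmarked transition with probability at most $\nu$, in either model. The two models agree until that happens. The payoff in the definition of $V^w$ lies in $[-H,1]$, so the two values of any such control differ by at most $2H\nu$. The same bound holds for the optimal values, because both optimal controls have weights in $[1,e^\beta]$.

The two runs of the algorithm can be coupled to coincide with probability at least $1-K\nu$. Their expected regrets therefore differ by at most $4HK\nu+2HK^2\nu$, which is $O(1)$ by (6). We may thus work under $P^\circ$ and use Appendix B.2.

**Summing over epochs.** Fact 1(b), applied with $f=\log(\hat q/q^*)$, gives

$$\mathrm{KL}(q^w\|q^*)=\mathrm{KL}(q^w\|\hat q)+\mathbb E_{q^w}\log\frac{\hat q}{q^*}\le2\,\mathrm{KL}(q^w\|\hat q)+\chi^2(\hat q\|q^*).$$

By Lemmas 1, 2 and 4, epoch $0$ contributes $O(n_0+SHg(x_0))=O(SH(H+\beta)^2)$ to $\beta\,\mathrm{Regret}(K)$. By Lemmas 4 and 5, epoch $j\ge1$ contributes $O(SHg(x_j)+S^2H^2)$ in expectation.

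Epoch $j\ge1$ is started only if $x_j\le2K/(SH)$, and there are $O(L)$ such epochs. By Fact 3, their total contribution is

$$O\big(SH\,\Phi(K/(SH))+S^2H^2L\big).$$

Adding the contributions and dividing by $\beta$ proves the theorem. ∎

## D Proof of Theorem 2

In this section $O_*(\cdot)$ hides constants depending only on $S,H,\beta$, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. All weights lie in $[1,e^\beta]$. Hence $|\varepsilon_h|\le\beta$, and all trajectory laws below are within $O_*(1)$ factors of $q^0$.

Fix $j\ge1$ and let $n=2^{j-1}$. The symbols $N,W,\hat u$ refer to epoch $j-1$, and $\hat z,\varepsilon$ to the estimates computed from it. Primes denote the estimates and trajectory law used during epoch $j-1$. For a row, put

$$\kappa=\kappa_h(s)=1+nq^0_h(s),\qquad\Delta=\|\hat u-u\|_1,$$

with $\Delta=1$ if $N=0$.

**Step 1: first-order bounds.** We have $\mathbb E[\Delta^4\mid\mathcal F_h]=O_*((N+1)^{-2})$. By Fact 2,

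$$\|(N+1)^{-1}\|_{L^2}=O_*(\kappa^{-1}),\qquad\|\Delta\|_{L^4}=O_*(\kappa^{-1/2}).$$

Let $\delta_h=\hat z_h-z_h$. By (5), $|\varepsilon|=O_*(\Delta)$ and $|\delta_h(s)|=O_*(\Delta+P|\delta_{h+1}|)$. For $p=P_h(s'|s)$ we have $\kappa_{h+1}(s')\ge p\kappa$, and so $p\,\kappa_{h+1}(s')^{-1/2}\le\kappa^{-1/2}$. Backward induction from $\delta_{H+1}=0$ now gives

$$\|\varepsilon\|_{L^4}+\|\delta_h(s)\|_{L^4}+\big\|P|\delta_{h+1}|\big\|_{L^4}=O_*(\kappa^{-1/2}).\tag{12}$$

The primed quantities satisfy the same bound. They are computed from $n/2$ episodes when $j\ge2$, and $\kappa\le2$ when $j=1$.

**Step 2: linearization.** Let $\xi=A(z_{h+1})-A(1)$ if $N\ge1$, and $\xi=0$ otherwise. In (5), each factor $1+A(\cdot)$ lies in $[e^{-2\beta},e^{2\beta}]$. Taylor's theorem gives

$$|\varepsilon-\xi|=O_*\Big(\Delta^2+\Delta\,P|\delta_{h+1}|+\sum_{s'}|(\hat u-u)(s')|\,|\delta_{h+1}(s')|\Big),$$

where the sum is omitted if $N=0$. The first two terms have $L^2$ norm $O_*(\kappa^{-1})$.

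Consider a term of the sum, with $p=P(s')$. If $p\ge\kappa^{-1/2}$, then $\|\delta_{h+1}(s')\|_{L^4}=O_*(\kappa^{-1/4})$ by (12), and the other factor is at most $\Delta$. If $p<\kappa^{-1/2}$, then $(\hat u-u)(s')$ has $L^2$ norm $O_*(\sqrt{p/\kappa})$, and $\delta_{h+1}$ is bounded. In both cases the term has $L^2$ norm $O_*(\kappa^{-3/4})$. Hence

$$\mathbb E(\varepsilon-\xi)^2=O_*(\kappa^{-3/2}).\tag{13}$$

**Step 3: the variance.** Let $W^*=z_{h+1}/Pz_{h+1}$. On $\{N\ge1\}$,

$$N\,\mathbb E[\xi^2\mid\mathcal F_h]=\sum_{s'}P(s')\frac{(W^*(s')-1)^2}{W(s')}=\chi^2(P\|P^*)+O_*(P|\delta'_{h+1}|).$$

By Step 1 and the Cauchy–Schwarz inequality,

$$\mathbb E\xi^2\le2\chi^2(P\|P^*)\,\mathbb E(N+1)^{-1}+O_*(\kappa^{-3/2}).\tag{14}$$

For a reachable row, Lemma 2 gives $q^*_h(s)/q'_h(s)=\mathbb E_{q^*}e^{U'}/\mathbb E_{q^*}[e^{U'}\mid s_h=s]$. This ratio differs from one by

$$O_*\Big(\sum_{\text{rows }y}\big(q^*(y)+q^*(y\mid s_h=s)\big)\,|\varepsilon'(y)|\Big),$$

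where $q^*(y)$ is the probability of visiting $y$. Each of the two coefficients $\pi$ satisfies $q^*(y)\ge\pi q^*_h(s)$, so $\pi\,\kappa(y)^{-1/2}=O_*(\kappa^{-1/2})$. By (12), the expected ratio is $1+O_*(\kappa^{-1/2})$.

We use this estimate and Fact 2 when $nq^0_h(s)\ge1$, and the bound $(N+1)^{-1}\le1$ otherwise. In both cases,

$$nq^*_h(s)\,\mathbb E(N+1)^{-1}\le1+O_*\big(nq^0_h(s)\,\kappa^{-3/2}\big).\tag{15}$$

**Step 4: summation.** Since $U$ is bounded,

$$\mathrm{Var}_{q^*}(e^U)\le\mathbb E_{q^*}U^2+O_*(\mathbb E_{q^*}|U|^3),\qquad(\mathbb E_{q^*}e^U)^{-2}\le1+O_*(\mathbb E_{q^*}|U|).$$

Fact 1(a) and Lemma 2 then give $\mathrm{KL}(\hat q\|q^*)\le\mathbb E_{q^*}U^2+O_*(\mathbb E_{q^*}|U|^3)$.

Along any fixed sequence of states, the $\xi_h(s_h)$ are martingale differences. Epoch $j$ has $2n$ episodes, and (12)–(15) yield

$$2n\,\mathbb E\,\mathrm{KL}(\hat q\|q^*)\le8\Gamma+O_*\Big(\sum_{h,s}\frac{nq^0_h(s)}{(1+nq^0_h(s))^{3/2}}\Big).$$

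The series $\sum_j2^jt/(1+2^jt)^{3/2}$ is bounded uniformly in $t\ge0$. At most $\log_2K$ epochs with $j\ge1$ are started, and epoch $0$ costs $O_*(1)$. Lemma 1 completes the proof. ∎

## E Proof of Theorem 3

We use the van Trees inequality in the following form.

**Lemma 6 ([5]).** *Let $p$ have a continuously differentiable prior density on a compact interval. Suppose the density vanishes at the endpoints and has finite Fisher information $I_0$. Let the data take finitely many values, with probabilities that are positive and continuously differentiable in $p$, and with Fisher information $I(p)$. Then every estimator satisfies $\mathbb E(\hat p-p)^2\ge1/(I_0+\mathbb EI(p))$.*

### E.1 The instances

Put $d=SH$, $x=K/d$ and $\ell=\ell(x)$. Since $x\ge\beta\ge1$, we have $1\le\ell\le2\beta$. Define

$$n=S-2,\quad J=\lfloor H/2\rfloor,\quad D=nJ,\quad a=\tfrac18\min\{\ell,H\},\quad\alpha=a/J.$$

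Then $d/9\le D\le d$, $\;1/8\le a\le\beta/4$, and $\alpha\le1/2$.

The states are a good state $\mathsf G=s_1$, an absorbing bad state $\mathsf B$, and test states $1,\dots,n$. The only reward is $r_{H+1}(\mathsf G)=1$. For each $j\in[J]$, the passive dynamics are as follows.

- At step $2j-1$, state $\mathsf G$ moves to each test state with probability $\alpha/n$, and otherwise stays.
- At step $2j$, test state $i$ moves to $\mathsf G$ with probability $p_{j,i}$, and otherwise to $\mathsf B$.

All other rows stay in place. The $D$ parameters $p_c$, indexed by $c=(j,i)$, are drawn independently from the density $4\cos^2(2\pi(p-\frac12))$ on $[\frac14,\frac34]$. Its Fisher information is $16\pi^2<158$.

From $\mathsf G$, the passive probability of never reaching $\mathsf B$ is at least $(1-3\alpha/4)^J\ge e^{-a}$. Hence

$$\zeta_j:=z_{2j+1}(\mathsf G)\ge e^{\beta-a}>2\qquad(0\le j\le J).$$

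Say that an episode *fails* if it ends in $\mathsf B$. Under $q^*$, failure has probability $b^*\le1/\zeta_0\le e^{a-\beta}$.

Fix an algorithm. Let $b_k$ be the failure probability under $w^k$, and put

$$\mathrm{KL}_k=\mathrm{KL}(q^{w^k}\|q^*),\qquad\mathcal R=\mathbb E\sum_{k\le K}\mathrm{KL}_k,\qquad M_k=\mathbb E\sum_{k'<k}b_{k'}.$$

Expectations include the prior. By Lemma 1, it suffices to prove $\mathcal R\gtrsim d\,\Phi(x)$.

### E.2 Small regret requires accurate estimates

At row $(2j-1,\mathsf G)$, the optimal ratio between the weights of $i$ and $\mathsf G$ is

$$y_c=\zeta_j^{-1}+(1-\zeta_j^{-1})\,p_c\in[0,1].$$

Let $\tilde y_c$ be the corresponding ratio in $w^k$, and let $\hat y^k_c=\min\{1,\tilde y_c\}$. Put $\omega=\alpha/(n(1-\alpha))$, so that $n\omega\le1$ and $a\le\omega D\le2a$. We claim that

$$\mathrm{KL}_k\ge\frac\omega{320}\sum_c(\hat y^k_c-y_c)^2.\tag{16}$$

Fix $j$, and let $u,v$ be the controlled and optimal successor laws at row $(2j-1,\mathsf G)$. Then $u_i=\omega\tilde y_cu_{\mathsf G}$, $\;v_i=\omega y_cv_{\mathsf G}$, and $v_{\mathsf G}\ge1/2$. It follows that

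$$\sqrt{\omega u_{\mathsf G}}\,\big(\sqrt{\tilde y_c}-\sqrt{y_c}\big)=(\sqrt{u_i}-\sqrt{v_i})+\sqrt{\omega y_c}\,(\sqrt{v_{\mathsf G}}-\sqrt{u_{\mathsf G}}).$$

Square, sum over $i$, and apply Fact 1(a). This gives

$$\omega u_{\mathsf G}\sum_i\big(\sqrt{\tilde y_c}-\sqrt{y_c}\big)^2\le2\,\mathrm{KL}(u\|v).$$

If $u_{\mathsf G}\ge1/4$, we conclude that $\omega\sum_i(\hat y^k_c-y_c)^2\le32\,\mathrm{KL}(u\|v)$. The same inequality holds if $u_{\mathsf G}<1/4$, because its left side is at most one and $\mathrm{KL}(u\|v)\ge(\sqrt{1/2}-1/2)^2>1/32$.

Each of these $J$ rows is visited with probability at least $1-b_k$. Lemma 1 therefore proves (16) when $b_k\le0.9$. When $b_k>0.9$, the binary entropy of $b_k$ is below $0.33$, and data processing gives

$$\mathrm{KL}_k\ge0.9(\beta-a)-0.33\ge\beta/3\ge a\ge\omega D/2.$$

This also implies (16).

### E.3 Accurate estimates require failures

Fix $c$, and condition on the other parameters and on the algorithm's internal randomness. The first $k-1$ trajectories then satisfy the hypotheses of Lemma 6. Their likelihood depends on $p_c$ only through transitions out of test row $c$.

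On a visit to that row, let $f$ be the controlled probability of moving to $\mathsf B$. Given the weights, its log-odds are $-\log\frac{p_c}{1-p_c}$ plus a constant. The visit therefore carries Fisher information

$$\frac{f(1-f)}{p_c^2(1-p_c)^2}\le29f.$$

The scores of successive visits are martingale differences, so these contributions add in expectation.

The number $\zeta_j$ does not depend on $p_c$, so $y_c$ is affine in $p_c$ with slope at least $1/2$. Let $M_{k,c}$ be the expected number of failures at row $c$ before episode $k$. Lemma 6, followed by Jensen's inequality to remove the conditioning, gives

$$\mathbb E(\hat y^k_c-y_c)^2\ge\frac1{4(158+29M_{k,c})}.$$

Since $\sum_cM_{k,c}=M_k$, convexity and (16) imply

$$\mathcal R\gtrsim\omega\sum_{k=1}^K\frac{D^2}{D+M_k}\gtrsim ad\sum_{k=1}^K\frac1{d+M_k}.\tag{17}$$

Failures also cost regret. For any $\lambda>0$, apply Fact 1(b) to $\lambda$ times the indicator of failure. This gives $\lambda b_k\le\mathrm{KL}_k+b^*e^\lambda$, and hence

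$$M_k\le\frac{\mathcal R+(k-1)e^{a-\beta+\lambda}}\lambda.\tag{18}$$

From now on assume $\mathcal R\le d\,\Phi(x)$, since otherwise the desired bound already holds.

### E.4 Case $x\le e^{2\beta}$

Here $\Phi(x)=\sqrt{8xa\ell}$ and $e^{-\beta}=e^{1-\ell}/\sqrt x$. Take $\lambda=\ell/2$, and put $T=d\sqrt{xa/\ell}$.

Since $x\ge\beta$, $a\ge1/8$ and $\ell\le2\beta$, we have $d\le4T$. Our assumption on $\mathcal R$ gives $\mathcal R/\lambda\lesssim T$. Using $a\le\ell/8$, we also have

$$\frac{Ke^{a-\beta+\lambda}}\lambda\le\frac{2d\sqrt x\,e^{1-3\ell/8}}{\ell}\lesssim T.$$

By (18), $d+M_k\lesssim T$ for every $k\le K$. Then (17) yields

$$\mathcal R\gtrsim\frac{adK}T=d\sqrt{xa\ell}\asymp d\,\Phi(x).$$

### E.5 Case $x>e^{2\beta}$

Here $a=1/8$ and $\Phi(x)=e^\beta(1+\log t)$, where $t=xe^{-2\beta}>1$. With $\lambda=1$, inequality (18) gives

$$d+M_k\le2d\,\Phi(x)+4(k-1)e^{-\beta}.$$

Compare the sum in (17) with an integral, and use $1+\log t\le2\sqrt t$. We obtain

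$$\mathcal R\gtrsim de^\beta\log\Big(1+\frac{2t}{1+\log t}\Big)\ge de^\beta\log(1+\sqrt t)\gtrsim d\,\Phi(x).$$

In both cases the regret averaged over the prior is at least a universal constant times $d\,\Phi(x)/\beta$. Some instance in the support of the prior has expected regret at least this large. ∎
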